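\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\Prb}[1]{\mathbb{P}\left[ #1 \right]}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{From Local Divergence to Global Convergence of Stochastic Gradient Descent on Sparse Nonconvex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) is repelled from a minimizer that is too sharp for its step size and batch size. This deterministic mechanism rules out certain limits, but it does not say whether SGD arrives anywhere, or when. Here, we prove that the mechanism can perform global optimization. We consider sums of $n$ sparse nonconvex losses on a periodic box, which may have exponentially many spurious minimizers. Suppose each loss shares coordinates with at most $D$ losses and is nonzero on a fraction $q$ of its domain, where $eqD<1$. This is the condition of the Lov\'asz local lemma. For generic piecewise polynomial losses, we show that SGD with large, slightly randomized step sizes reaches a flat global minimizer exactly, after $O(n)$ nonzero sample gradients in expectation. The required step size does not grow with the dimension. The constant $e$ is optimal, as the problem is NP-hard beyond it. On a family of satisfiability losses with constant step sizes, we also show that the local divergence threshold is asymptotically the boundary between the batch sizes that stay trapped and those that find a global minimizer.
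\end{abstract}

\noindent\textbf{AMS classification:} 90C15; 90C26; 68W20

\section{Introduction}

Stochastic gradient descent with batch size $k$ (SGD-$k$) tends to end at flatter minimizers when $k$ is small \cite{keskar}. Patel \cite{patel} proposed a deterministic mechanism for this preference: above a step size threshold set by the local curvature and by $k$, the iterates move away from a minimizer exponentially fast. Patel contrasted this with the stochastic mechanism, in which noise favors basins of large volume.

The local theory of this mechanism is now well developed. Moment stability of the linearized iteration was studied in \cite{wu,ma}, and the exact mean square threshold was found in \cite{mulayoff}. The effect of nonlinear terms was studied in \cite{stich}. Chemnitz and Engel \cite{chemnitz} proved, under regularity conditions, that the sign of a Lyapunov exponent decides whether an interpolating minimizer lies in the support of the limit of SGD.

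Global guarantees have a different character. They typically assume a landscape that leads to the solution, either directly \cite{oymak} or once small features are smoothed out or stepped over \cite{kleinberg,mohtashami}. On general landscapes, the known estimates of the time to reach a global minimizer are exponential in the inverse step size \cite{azizian}.

\subsection{The Limits of a Local Mechanism}

An iterate that is expelled from one sharp minimizer may land near another. Worse, a step that repairs one sample may spoil several others, and with many samples this activity may never die out. Indeed, in some experiments of \cite{patel}, the iterates left the sharp minimizer and still missed the flat one. Can exponential divergence be shown to deliver SGD to a flat minimizer, in polynomial time, on a landscape that is full of spurious ones?

\subsection{Main Contribution}

We answer this question for sparse sums on a periodic box. Here a flat minimizer is a point around which every sample loss vanishes, in the spirit of \cite{hochreiter}. We assign to each sample a \emph{charge} $\gamma$, which measures how much a gradient step dilutes the set where its loss is nonzero. Let $D$ bound the number of samples that share coordinates with a given one.

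\begin{enumerate}
\item If $e\gamma D<1$, then SGD-$k$ reaches a flat minimizer after $O(n)$ nonzero sample gradients in expectation, for batch sizes up to a constant fraction of $n$ (Theorem \ref{thm:global}). For $k=1$ and uniform charges, $O(\log n)$ epochs suffice (Theorem \ref{thm:log}).
\item For moderate steps, the charge is bounded in terms of the local curvature. For large steps and generic losses, it tends to the volume of the set where the loss is nonzero (Theorem \ref{thm:volume}). An approximate guarantee also holds for twice continuously differentiable losses (Theorem \ref{thm:smooth}).
\item On satisfiability losses, the threshold of \cite{patel} asymptotically separates permanent trapping from global convergence (Theorem \ref{thm:sat}). With large steps, SGD succeeds up to the threshold of NP-hardness (Corollary \ref{cor:hard}).
\end{enumerate}

To our knowledge, these are the first guarantees for SGD under the condition of the local lemma \cite{erdos}. We borrow several ideas from its algorithmic versions. Entropy compression and witness trees are due to Moser and Tardos \cite{moser,mt}, and the counting of layers is due to Kolipaka and Szegedy \cite{ks}. Our uniform charge is a continuous version of the charge in \cite{ai,ais}, and Theorem \ref{thm:log} adapts the witness argument for commutative algorithms \cite{iliopoulos}. What is new is the use of the gradient step's own expansion in place of resampling, a logarithmically averaged charge that tolerates singular Jacobians and overlapping batches, and the evaluation of this charge for generic losses.

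Schwartzman \cite{schwartzman} applied entropy compression to the data order of SGD, under assumptions on the progress made during the run. Our assumptions concern only the individual losses and their overlap. Related phenomena are the apparent randomness of large gradient steps \cite{kong}, transient chaos in analog satisfiability solvers \cite{ercsey}, and the absorbing phase transition of SGD observed numerically in \cite{zhang}.

\subsection{Outline}

In \S\ref{sec:classical}, we restate exponential divergence in terms of volume and recall the Moser--Tardos theorem. In \S\ref{sec:global}, we prove global convergence in terms of charges, and in \S\ref{sec:charges} we compute them. In \S\ref{sec:sat}, we study the satisfiability losses. We conclude in \S\ref{sec:conclusion}. A counting estimate is deferred to Appendix \ref{sec:appendix}.

\section{Gradient Descent and Resampling} \label{sec:classical}

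Let $\T=\R/\Z$. Consider the loss on $\T$ that equals $1+x^2/2$ for $|x|<1/4$ and zero elsewhere. Inside the well, a step of size $C$ multiplies $x$ by $1-C$. For $0<C<2$, no point leaves. For $2<C\le3$, the distance to the minimizer grows by the factor $C-1$.

This computation can also be read in terms of densities: the step spreads the mass in the well over a set that is $C-1$ times larger. The statement about distances is lost as soon as another sample moves $x$. The statement about densities can be composed with the other sample's steps. An extreme form of dilution is to redraw $x$ uniformly, and for this operation there is a classical global result.

\begin{theorem}[See \cite{mt}, Theorem 1.2] \label{thm:mt}
Consider finitely many events determined by independent random variables. Suppose each event shares variables with at most $D\ge2$ events, itself included, and has probability at most $1/(eD)$. Draw all variables. Then repeatedly choose, by any rule, an event that occurs, and redraw its variables. Each event is chosen at most $1/(D-1)$ times in expectation.
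\end{theorem}

A gradient step differs from a redraw in three ways. Its outcome is determined by the current point. Its Jacobian may vanish, in which case it concentrates mass. Finally, a batch adds together gradients that act on the same coordinates. We address all three in the next section.

\section{A Global Mechanism} \label{sec:global}

\subsection{A Sparse Nonconvex Problem}

\begin{problem}[Sparse Nonconvex Problem] \label{prob:sparse}
Let $F=\frac1n\sum_{i=1}^nf_i$ on $\T^p$, where $f_i$ depends only on the coordinates in a set $S_i$ with $1\le|S_i|\le r$. Call $i$ and $j$ neighbors if $S_i\cap S_j\ne\emptyset$. Suppose the following.
\begin{enumerate}
\item Each $i$ has at most $D$ neighbors, itself included.
\item There are at most $m$ disjoint open subsets of $(0,1)^{S_i}$ with null boundaries, called pieces. On each piece, $f_i$ is a polynomial of degree at most $d$ whose partial derivatives are bounded by $G$ in absolute value.
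\item Writing $B_i$ for the union of the pieces, $f_i=0$ outside the closure of $B_i$.
\end{enumerate}
The problem is to find a flat minimizer, that is, a point outside the closure of every $B_i$.
\end{problem}

We also regard $B_i$ as a subset of $\T^p$, and we set $\nabla f_i=0$ off $B_i$. The samples in $V(\theta)=\{i:\theta\in B_i\}$ are \emph{violated} at $\theta$. If all $f_i\ge0$, then a flat minimizer is a global minimizer. Inside $B_i$, the loss may have wells and barriers of any depth and height.

\begin{definition}[SGD-$k$]
Let $I_1,I_2,\ldots$ be uniformly random $k$-element subsets of $\{1,\ldots,n\}$, let $C_1,C_2,\ldots$ be step sizes, and put $s_N=C_N/k$. The step sizes may be constant or random. The batches, step sizes and initial point $\theta_0$ are mutually independent. SGD-$k$ generates
\begin{equation}
\theta_N=\theta_{N-1}-s_N\sum_{i\in I_N}\nabla f_i(\theta_{N-1})\pmod 1.
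\end{equation}
The samples in $A_N=I_N\cap V(\theta_{N-1})$ are \emph{active} at iteration $N$. We call $\{(I_N,s_N)\}$ the schedule.
\end{definition}

\begin{definition}[Charge] \label{def:charge}
Let $s$ be a real random variable and $\gamma>0$. Sample $i$ has charge at most $\gamma$ for $s$ if there is a bounded measurable weight $w_i(s,x)\ge0$ with two properties. First, for every value of $s$ and every measurable $u\ge0$ on $\T^{S_i}$,
\begin{equation} \label{eq:dilute}
\int_{B_i}w_i(s,x)\,u\big(x-s\nabla f_i(x)\big)\,dx\le\int u(y)\,dy.
\end{equation}
Second, $\E{\log w_i(s,x)}\ge\log(1/\gamma)$ for every $x\in B_i$. The charge is \emph{uniform} if we can take $w_i\equiv1/\gamma$.
\end{definition}

By a change of variables, (\ref{eq:dilute}) holds if $w_i$ vanishes wherever the Jacobian does and, for every $y$,
\begin{equation} \label{eq:preimage}
\sum_x\frac{w_i(s,x)}{|\det(I-s\nabla^2f_i(x))|}\le1,
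\end{equation}
where the sum is over the preimages $x\in B_i$ of $y$ with nonzero Jacobian.

When $k>1$, overlapping samples must not collapse volume on average. Let $H_J=\sum_{i\in J}\nabla^2f_i$, as a matrix on the coordinates $S_J=\bigcup_{i\in J}S_i$. We will require a constant $K\ge0$ such that
\begin{equation} \label{eq:collapse}
\E{\log|\det(I-sH_J(\theta))|}\ge-K|J|\qquad\text{whenever }J\subset V(\theta),\ |J|\ge2.
\end{equation}
If $s$ is constant and $s\nabla^2f_i\succeq2I$ on each $B_i$, as matrices on $S_i$, then $sH_J\succeq2I$ and we may take $K=0$. The next lemma shows that a slightly randomized step size satisfies (\ref{eq:collapse}) for every problem, with $K=rc_\beta$.

\begin{lemma} \label{lem:jitter}
Let $s$ be uniform on $[\sigma,(1+\beta)\sigma]$, where $\sigma>0$ and $0<\beta\le1$. Let $H$ be symmetric with eigenvalues $\lambda_1,\ldots,\lambda_R$. Put $\Delta_\sigma(H)=\prod_j\max(1,\sigma|\lambda_j|)$ and $c_\beta=\log(8e/\beta)$. Then
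\[
\E{\log|\det(I-sH)|}\ge\log\Delta_\sigma(H)-Rc_\beta.
\]
\end{lemma}

\begin{proof}
It suffices to treat one eigenvalue $\lambda$. If $\sigma|\lambda|\le1/4$, then $|1-s\lambda|\ge1/2$. Otherwise, $1-s\lambda$ is uniform on an interval of length $l=\beta\sigma|\lambda|\ge\beta\max(1,\sigma|\lambda|)/4$. The mean of $\log|\cdot|$ over such an interval is least when the interval is centered at zero, where it equals $\log(l/(2e))$.
\end{proof}

\subsection{SGD-$k$ on the Sparse Nonconvex Problem}

Suppose that $|s_N|\le\bar s$ and that every sample has charge at most $\gamma$ for every $s_N$. Our first step is to assign a weight to an entire batch. Put
\[
M=m\big(d(3+2\bar sDG)\big)^r,\qquad w_J(s,\theta)=M^{-|J|}\,|\det(I-sH_J(\theta))|\quad(|J|\ge2).
\]
For $J=\{i\}$, let $w_J$ be the weight from Definition \ref{def:charge} for $s_N$. Let $W_N$ be the product of $w_J(s_N,\theta_{N-1})$ over the connected components $J$ of $A_N$ in the neighbor graph. We call $(A_1,\ldots,A_T)$ the \emph{record} of the run.

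\begin{lemma} \label{lem:volume}
Fix the schedule and a sequence of sets $a=(a_1,\ldots,a_T)$. For every measurable $u\ge0$ on $\T^p$,
\[
\int_{\{\theta_0\,:\,\text{the record is }a\}}W_1\cdots W_T\,u(\theta_T)\,d\theta_0\le\int u.
\]
\end{lemma}

\begin{proof}
Let $|J|\ge2$ and $y\in[0,1)^{S_J}$. A preimage of $y$ under the joint step of $J$ solves $x-s\sum_{i\in J}\nabla f_i(x)=y+\ell$ for an integer vector $\ell$. There are at most $m^{|J|}$ choices of pieces containing $x$, and at most $3+2\bar sDG$ choices for each entry of $\ell$. For each choice, B\'ezout's theorem allows at most $d^{|S_J|}$ solutions with nonzero Jacobian. Hence there are at most $M^{|J|}$ such preimages, and $w_J$ satisfies the analogue of (\ref{eq:dilute}) on $\bigcap_{i\in J}B_i$.

Distinct components read and change disjoint coordinates. By Fubini's theorem, the lemma holds for a single iteration. Applying this case to iterations $1,2,\ldots,T$ in turn proves the result.
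\end{proof}

Our second step is to count records, without paying for the times at which samples are active. Call $(N,i)$, for $i\in A_N$, a \emph{letter} with time $N$ and label $i$, and order the letters lexicographically. The \emph{predecessors} of a letter are the earlier letters whose labels are neighbors of its label. A letter is \emph{marked} if it has a predecessor with the same time. Its \emph{level} is one more than the largest level of a predecessor, or one if it has none.

Let $L_j$ be the set of labels at level $j$, and let $\Gamma(L)$ be the set of all neighbors of elements of $L$. Letters with neighboring labels have different levels, and $L_{j+1}\subset\Gamma(L_j)$.

\begin{lemma} \label{lem:code}
Given the schedule, the record of a run is determined by the layers $L_1,L_2,\ldots$ and the marks on their elements.
\end{lemma}

\begin{proof}
The predecessors of a letter are exactly the letters of lower level with neighboring labels, so they are known. We recover the times by induction on the level. Consider a letter $(N,i)$, and let $t$ be the largest time of a predecessor, or zero if it has none. If the letter is marked, then $N=t$.

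Otherwise $N>t$, and no neighbor of $i$ is active at times $t+1,\ldots,N-1$. Thus $\theta_t,\ldots,\theta_{N-1}$ agree on $S_i$, and all lie in $B_i$. Since $i$ is not active at those times, it is not in those batches. Hence $N$ is the first time after $t$ at which $i$ is in the batch.
\end{proof}

\begin{lemma}[Compare \cite{ks}] \label{lem:layers}
Let $U\subset\{1,\ldots,n\}$. The sum of $(eD)^{-\sum_j|L_j|}$ over all finite sequences of nonempty sets with $L_1\subset U$ and $L_{j+1}\subset\Gamma(L_j)$, including the empty sequence, is at most $(1+1/D)^{|U|}$.
\end{lemma}

\begin{proof}
Let $Z_l(U)$ be the sum over sequences of length at most $l$, so that $Z_0(U)=1$. If the bound holds for $Z_l$, then $Z_l(\Gamma(L))\le(1+1/D)^{D|L|}\le e^{|L|}$. Therefore, $Z_{l+1}(U)\le\sum_{L\subset U}D^{-|L|}=(1+1/D)^{|U|}$.
\end{proof}

Comparing the dilution in Lemma \ref{lem:volume} with the number of records gives our main convergence result.

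\begin{theorem}[Global Convergence] \label{thm:global}
Consider Problem \ref{prob:sparse}. Suppose that, for every $N$, $|s_N|\le\bar s$, every sample has charge at most $\gamma$ for $s_N$, and, if $k>1$, $s_N$ satisfies (\ref{eq:collapse}). Suppose that, for some $\epsilon\in(0,1]$,
\[
e\gamma D\le e^{-3\epsilon}\qquad\text{and}\qquad k-1\le\frac{\epsilon n}{D(2+\Lambda)},\quad\text{where }\Lambda=K+\log\frac{2eDM}{\epsilon}.
\]
Let $\theta_0$ have a density $\rho$ with $h=\int\rho\log\rho<\infty$. Then, with probability one, SGD-$k$ reaches a flat minimizer at a finite time $\tau$ and stays there. Moreover,
\[
\sum_{N\ge1}\E{|A_N|}\le\frac{n/D+h}{\epsilon},\qquad
\E{\tau}\le\sum_{N\ge0}\E{|V(\theta_N)|}\le\frac nk\cdot\frac{n/D+h}{\epsilon}.
\]
\end{theorem}

\begin{proof}
Put $z=1/(eD(1+\epsilon))$. Let $b_N$ be the number of marked letters with time $N$, and put $Y_N=W_Nz^{|A_N|}\epsilon^{b_N}$.

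Fix the schedule and split $\T^p$ according to the record. By Lemma \ref{lem:volume}, a record with $l$ letters and $b$ marks contributes at most $z^l\epsilon^b$ to $\int Y_1\cdots Y_T\,d\theta_0$. By Lemma \ref{lem:code}, we may sum over marked layers instead of records. Summing over the marks gives $z^l(1+\epsilon)^l=(eD)^{-l}$. Lemma \ref{lem:layers} then bounds the integral by $e^{n/D}$. Averaging over the schedule gives $\E{Y_1\cdots Y_T/\rho(\theta_0)}\le e^{n/D}$. By Jensen's inequality,
\begin{equation} \label{eq:budget}
\sum_{N=1}^T\E{\log Y_N}\le n/D+h.
\end{equation}
These expectations are defined because each $Y_N$ is bounded.

Now condition on $\theta_{N-1}$ and $I_N$, and average over $s_N$. A component of $A_N$ with one element is unmarked, and contributes at least $\log(z/\gamma)\ge2\epsilon$ to the mean of $\log Y_N$. A larger component $J$ contributes at least
\[
|J|\,(-K-\log M+\log z+\log\epsilon)\ge-\Lambda|J|.
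\]
Each $i\in V(\theta_{N-1})$ is in $I_N$ with probability $k/n$. Given that it is, another of its neighbors is in $I_N$ with probability at most $\pi=D(k-1)/n$. Since $2\epsilon-\pi(2\epsilon+\Lambda)\ge\epsilon$,
\[
\E{\log Y_N}\ge\epsilon\,\frac kn\,\E{|V(\theta_{N-1})|}=\epsilon\,\E{|A_N|}.
\]
Substituting into (\ref{eq:budget}) and letting $T\to\infty$ bounds both sums. The first time $\tau$ with $V(\theta_\tau)=\emptyset$ is at most $\sum_N|V(\theta_N)|$, and the iterates do not move after it.

Finally, the last display shows that $W_N>0$ almost surely. Taking $u$ in Lemma \ref{lem:volume} to be the indicator of a null set shows that the iterates almost surely avoid that set. Thus $\theta_\tau$ lies on the boundary of no $B_i$, and is a flat minimizer.
\end{proof}

For a uniform initial point, $h=0$, and the expected fraction of violated samples, averaged over $t$ epochs, is at most $1/(\epsilon Dt)$. If instead $\theta_0$ is uniform in a cube of side $\delta$ around a spurious minimizer, then $h=p\log(1/\delta)$. This logarithmic cost is the global form of exponential divergence. Note also that the proof never compares values of $F$. If the sharp wells are deeper than the flat region, SGD-$k$ still abandons them.

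For uniform charges, the number of iterations is nearly linear in $n$.

\begin{theorem}[Logarithmically Many Epochs] \label{thm:log}
Let $k=1$ and let $\theta_0$ be uniform. Suppose every sample has uniform charge at most $\gamma$ for every $s_N$, and $a=1-e\gamma D>0$. Then $\Prb{V(\theta_N)\ne\emptyset}\le(n/D)\,e^{-aN/n}$.
\end{theorem}

\begin{proof}
Suppose $i\in V(\theta_N)$. Append a root letter $(N+1,i)$ to the record up to time $N$, and keep only the letters reached from the root by repeatedly taking predecessors. Group these letters by the length of their longest chain to the root. This gives layers with $L_1\subset\Gamma(\{i\})$ and $L_{j+1}\subset\Gamma(L_j)$. Let $l=\sum_j|L_j|$.

As in Lemma \ref{lem:code}, each kept letter occurs at the first draw of its label after its predecessors. Hence the layers and the schedule determine the times. Executing only the kept letters from $\theta_0$ reproduces each of their steps and the final coordinates in $S_i$. Apply (\ref{eq:dilute}) to these $l$ steps, and use $\vol(B_i)\le\gamma$, which is (\ref{eq:dilute}) with $u=1$. It follows that, given the schedule, these layers arise with probability at most $\gamma^{l+1}$.

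List the labels from the last layer to the first, followed by $i$. Match this word greedily as a subsequence of the draws. By induction, every letter is matched no earlier than its true time. Since $i$ is not drawn after the root's predecessors and up to time $N$, the match ends after time $N$.

For a fixed word, the matching time is a sum of $l+1$ independent geometric variables $X$ of mean $n$, and $\E{(1-a/n)^{-X}}=1/(1-a)$. By Markov's inequality and Lemma \ref{lem:layers},
\[
\Prb{i\in V(\theta_N)}\le(1-a/n)^N\sum_{\text{layers}}\Big(\frac{\gamma}{1-a}\Big)^{l+1}\le e^{-aN/n}\,\frac{(1+1/D)^D}{eD}\le\frac{e^{-aN/n}}D.
\]
Summing over $i$ gives the result.
\end{proof}

\section{Local Geometry and Basin Volume} \label{sec:charges}

We now compute charges. This concerns one sample at a time, so we write $r=|S_i|$.

\subsection{Moderate Step Sizes}

Suppose that $\nabla^2f_i\succeq\lambda I$ on $B_i$ with $\lambda>0$, that $s>2/\lambda$ is constant, and that no point has more than $m'$ preimages in $B_i$ under the step. By (\ref{eq:preimage}), sample $i$ has uniform charge at most
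\begin{equation} \label{eq:moderate}
\gamma=m'(s\lambda-1)^{-r}.
\end{equation}
If this holds for all samples, then (\ref{eq:collapse}) holds with $K=0$, and $e\gamma D<1$ becomes
\[
C>\frac k\lambda\Big(1+(em'D)^{1/r}\Big).
\]
When $\log(m'D)$ is small compared with $r$, this is only slightly more than the step size $2k/\lambda$ at which a single well becomes unstable.

\subsection{Large Step Sizes}

Taking $u=1$ in (\ref{eq:dilute}) and applying Jensen's inequality shows that the charge is never below $\vol(B_i)$. We will show that large steps generically approach this bound. The Hessian of a nonconvex loss is typically singular somewhere, so we first specify which singularities are allowed.

\begin{definition}[Regular Polynomial] \label{def:regular}
Let $r\ge2$. A polynomial $\psi$ on $\R^r$ is regular if $x\mapsto\nabla^2\psi(x)$ is transverse to each of the following submanifolds of the symmetric matrices:
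\begin{enumerate}
\item for $1\le c\le r$, the matrices of corank $c$;
\item for $\ell\in\Z^r\setminus\{0\}$, the matrices of corank one whose kernel is orthogonal to $\ell$.
\end{enumerate}
\end{definition}

The manifolds in the second family have codimension two. For \emph{every} polynomial $\psi$, the polynomial $\psi(x)+x'Ax/2$ is regular for almost every symmetric $A$. Indeed, $(x,A)\mapsto\nabla^2\psi(x)+A$ is a submersion, so the parametric transversality theorem applies to each of these countably many manifolds. In particular, a loss formed from polynomials and zero by maxima and minima has regular pieces after an arbitrarily small perturbation of the polynomials.

We need two estimates. The first treats points where the Hessian is invertible.

\begin{lemma} \label{lem:riemann}
Let $\psi$ be $C^2$ with invertible Hessian on an open set $O\subset\R^r$, and let $u$ be continuous with compact support in $O$. As $|s|\to\infty$, uniformly in $y$,
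\[
\sum_{x\in\operatorname{supp}u\,:\,x-s\nabla\psi(x)\in y+\Z^r}\frac{u(x)}{|\det(I-s\nabla^2\psi(x))|}\longrightarrow\int u.
\]
\end{lemma}

\begin{proof}
Put $t=1/s$ and $\Phi_t(x)=\nabla\psi(x)-tx$. By a partition of unity, we may assume that $u$ is supported in a ball on which $\Phi_t$ is a diffeomorphism for all small $|t|$, including $t=0$. Let $v_t=(u/|\det\Phi_t'|)\circ\Phi_t^{-1}$, extended by zero. These functions are equicontinuous, are supported in a fixed compact set, and have integral $\int u$. The sum in question is $|t|^r\sum_{\ell\in\Z^r}v_t(-t(y+\ell))$, which is a Riemann sum of mesh $|t|$ for $v_t$.
\end{proof}

The second estimate treats the remaining points, and is proved in Appendix \ref{sec:appendix}. Let $\mu_1(x)\ge\cdots\ge\mu_r(x)$ be the singular values of $\nabla^2\psi(x)$. Let $X(s,y)$ be the set of $x\in[0,1]^r$ with $x-s\nabla\psi(x)\in y+\Z^r$ and $\det(I-s\nabla^2\psi(x))\ne0$.

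\begin{lemma} \label{lem:singular}
If $\psi$ is regular, then
\[
\lim_{\delta\to0}\ \limsup_{\sigma\to\infty}\ \sup_{s\in[\sigma,2\sigma],\,y}\ \sum_{x\in X(s,y)\,:\,\mu_r(x)<\delta}\frac1{\Delta_\sigma(\nabla^2\psi(x))}=0.
\]
\end{lemma}

\begin{theorem}[Basin Volume] \label{thm:volume}
Let $\gamma>\vol(B_i)$ and $0<\beta\le1$. There is an $s_*$, depending only on $f_i$, $\gamma$ and $\beta$, with the following properties.
\begin{enumerate}
\item If the Hessian of each polynomial of $f_i$ is invertible on the closure of its piece, then $i$ has uniform charge at most $\gamma$ for every constant $s$ with $|s|\ge s_*$.
\item If each polynomial of $f_i$ is regular, then $i$ has charge at most $\gamma$ for $s$ uniform on $[\sigma,(1+\beta)\sigma]$, for every $\sigma\ge s_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\delta>0$ and $x\in B_i$, define
\[
w_i(s,x)=\begin{cases}1/\gamma&\mu_r(x)\ge\delta,\\[4pt]
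\dfrac{e^{rc_\beta}}\gamma\,\dfrac{|\det(I-s\nabla^2f_i(x))|}{\Delta_\sigma(\nabla^2f_i(x))}&\mu_r(x)<\delta.\end{cases}
\]
In the first case of the theorem, choose $\delta$ so that the second line is never used. In the second case, $w_i$ is bounded, and Lemma \ref{lem:jitter} gives $\E{\log w_i(s,x)}\ge\log(1/\gamma)$. For large $|s|$, the Jacobian is nonzero where $\mu_r\ge\delta$. It remains to check (\ref{eq:preimage}).

For a piece $P$, apply Lemma \ref{lem:riemann} to a continuous cutoff that equals one on the compact set $\overline P\cap\{\mu_r\ge\delta\}$ and whose integral is close to the volume of that set. Summing over the pieces, the points with $\mu_r\ge\delta$ contribute at most $\vol(B_i)/\gamma+o(1)$ to (\ref{eq:preimage}). By Lemma \ref{lem:singular}, the other points contribute arbitrarily little if we take $\delta$ small and then $\sigma$ large.
\end{proof}

Lemma \ref{lem:jitter} and Theorems \ref{thm:global} and \ref{thm:volume} now give the following statement, in which charges no longer appear.

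\begin{corollary}[Local Lemma for SGD] \label{cor:lll}
Fix $D$, $\beta\in(0,1]$, and a finite list of losses with regular pieces and $\vol(B)\le q$, where $eqD<1$. There is an $s_*$ such that, for each $\sigma\ge s_*$, there is a $c>0$ with the following property. Consider any instance of Problem \ref{prob:sparse} assembled from the list, in any dimension. Let $k-1\le cn$, let $\theta_0$ be uniform, and let each $C_N/k$ be uniform on $[\sigma,(1+\beta)\sigma]$. Then SGD-$k$ reaches a flat minimizer almost surely. In expectation, it uses $O(n)$ nonzero sample gradients and $O(n^2/k)$ iterations, with constants depending only on $q$ and $D$.
\end{corollary}

Thus curvature and volume, which \cite{patel} contrasted as explanations, control the same quantity in different ranges of the step size.

\subsection{Smooth Losses}

A $C^2$ loss has nearly zero curvature next to its flat region, so the preceding argument does not apply to it. We can still reach any fixed accuracy in a number of epochs that is independent of the dimension. Here we drop the requirement that the losses be piecewise polynomial, and the step sizes may be constant.

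\begin{theorem}[Smooth Losses] \label{thm:smooth}
Fix $D\ge2$, $\epsilon\in(0,1)$, and a finite list of nonnegative periodic $C^2$ losses $f$. Suppose each has $\vol\{f>0\}\le1/(eD)$ and an invertible Hessian almost everywhere on $\{f>0\}$. There are $s_*,c>0$ with the following property. Assemble any $n$ samples from the list, each with at most $D$ neighbors. Let $k-1\le cn$, let $\theta_0$ be uniform, and let the $s_N$ be deterministic with $|s_N|\ge s_*$. Then, for $T=\lceil n/(k\epsilon)\rceil$ and every $i$,
\[
\frac1T\sum_{N=0}^{T-1}\Prb{f_i(\theta_N)>0}\le3\epsilon.
\]
\end{theorem}

\begin{proof}
Define $\tilde\theta_N$ from the same batches by visiting the members $j$ of each batch in order and redrawing the coordinates in $S_j$ if $f_j>0$. Take $c\le1/(2D)$. Then a batch contains $i$ and none of its other neighbors with probability at least $k/(2n)$. By Theorem \ref{thm:mt},
\[
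\sum_N\Prb{f_i(\tilde\theta_N)>0}\le2n/k\le2\epsilon T.
\]
It remains to compare the two processes to within $\epsilon$ at each $N<T$.

Call a draw $(t,j)$, with $j\in I_t$, relevant if it starts a chain of draws at strictly increasing times at most $N$ in which consecutive labels are neighbors and the last label is a neighbor of $i$. The expected number of relevant draws is at most $\sum_l\binom Nl(Dk/n)^l\le e^{D/\epsilon}$. Relevance of a draw depends only on later batches. Hence the probability that some relevant draw shares its batch with another neighbor is at most $Dce^{D/\epsilon}$.

Choose $c$ and $R$ so that, with probability at least $1-\epsilon/2$, no such sharing occurs and there are at most $R$ relevant draws. On this event, in both processes, the coordinates in $S_i$ at time $N$ are obtained by executing the relevant draws one at a time. Up to relabeling coordinates, there are only finitely many such sequences of operations.

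As $|s|\to\infty$, the image of a fixed integrable density under a gradient step for $f_j$ converges in total variation to its image under the conditional redraw. To see this, first take a product $u(\theta_{S_j})v(\theta_{S_j^c})$. Neither operation moves the mass on $\{f_j=0\}$. On $\{f_j>0\}$, approximate $u$ in $L^1$ by functions to which Lemma \ref{lem:riemann} applies. Such products span a dense subspace of $L^1$, and both operations are contractions in total variation, so the claim follows.

By contraction again, the convergence extends to each finite sequence of operations. A single $s_*$ therefore makes the error at most $\epsilon/2$ for all of our finitely many sequences.
\end{proof}

\section{Study of a Homogeneous Nonconvex Problem} \label{sec:sat}

We now use an explicit problem to ask whether the batch size really decides the outcome, and whether the condition $eqD<1$ can be improved.

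\begin{problem}[Satisfiability Sums] \label{prob:sat}
Consider a Boolean formula with $n$ clauses, each a disjunction of literals of $r\ge3$ distinct variables. Suppose each clause shares variables with at most $D$ clauses, itself included. Represent true and false by the centers $1/4$ and $3/4$ in $\T$. For clause $i$, let $z\in[-1/2,1/2)^r$ be the displacement of $\theta_{S_i}$ from the assignment that falsifies it. For a fixed $\alpha\in(0,1/4)$, put
\[
f_i(\theta)=\max\Big\{0,\ 1+\frac{\|z\|_2^2}2-\frac{r+1}\alpha\max\Big(0,\|z\|_\infty-\frac14\Big)\Big\}.
\]
\end{problem}

Each $f_i$ is continuous. It is at least one for $\|z\|_\infty\le1/4$ and vanishes for $\|z\|_\infty\ge1/4+\alpha$. Thus $\vol(B_i)\le q:=2^{-r}(1+4\alpha)^r$. In the coordinates $z$, the set $B_i$ consists of a central well and $2r$ outer walls, on each of which the Hessian is the identity.

All $2^p$ truth assignments are local minimizers of every $f_i$, so they are homogeneous in the terminology of \cite{patel}. Rounding each coordinate to a nearest center shows that $\min F=0$ if and only if the formula is satisfiable.

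\begin{theorem}[Batch Size Threshold] \label{thm:sat}
Run SGD-$k$ on Problem \ref{prob:sat} from a uniform point, with constant step size $C>0$, and put $s=C/k$.
\begin{enumerate}
\item If $s\le2/(1+D(k-1)/n)$, then
\[
\E{\inf_NF(\theta_N)}\ge c_0,\qquad\Prb{F(\theta_N)=0\text{ for some }N}\le c_1(D/n)^{2/r},
\]
where $c_0,c_1>0$ depend only on $r$ and $\alpha$.
\item Suppose that
\[
1+\big(e(2r+1)D\big)^{1/r}<s\le1+\frac2{1+4\alpha},
\]
or that $eqD<1$ and $s\ge s_*(r,\alpha,D)$. If $k-1\le cn$, then SGD-$k$ reaches a global minimizer with $F=0$ almost surely, after $O(n^2/k)$ iterations in expectation. For $k=1$, the bound is $O(n\log n)$. Here $c>0$ and the implied constants depend only on $r$, $\alpha$, $D$ and $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), put $b=1/4-\alpha$. Suppose a coordinate $\theta_v$ has displacement $\zeta$ from one of the centers, with $|\zeta|<b$. It is then farther than $1/4+\alpha$ from the other center. Hence every violated clause $j$ containing $v$ has $z_v=\zeta$ and $\partial_vf_j=\zeta$.

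The next step multiplies $\zeta$ by $1-sX$, where $X$ is the number of these clauses in the batch. There are at most $D$ of them, so, conditionally on the current point, $\E{X^2}\le\E X(1+D(k-1)/n)$. Therefore, $\E{(1-sX)^2}\le1$.

Fix a clause $i$, and follow its displacement $z_N$ in $\R^r$ until $\|z_N\|_2\ge b$. The stopped process $\|z_N\|_2^2$ is a nonnegative supermartingale. By the maximal inequality,
\[
\Prb{f_i(\theta_N)\ge1\text{ for all }N\mid\theta_0}\ge\max\big(0,1-\|z_0\|_2^2/b^2\big).
\]
Averaging over $\theta_0$ and $i$ gives the first bound. For the second, choose at least $n/D$ clauses with disjoint variables. Their initial displacements are independent and uniform, so the least $\|z_0\|_2^2$ among them has mean $O((D/n)^{2/r})$. Apply the last display to the clause that attains it.

For (2), note that on each of the $2r+1$ regions the step is $z\mapsto(1-s)z+\text{constant}$. This is injective modulo one when $(s-1)(1/2+2\alpha)\le1$. So (\ref{eq:moderate}) applies in the first range of $s$, with $\lambda=1$ and $m'=2r+1$. In the second range, the first part of Theorem \ref{thm:volume} applies, and we take $s_*\ge2$. In both ranges, the charge is uniform, $e\gamma D<1$, and $K=0$. Theorems \ref{thm:global} and \ref{thm:log} give the result.
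\end{proof}

To compare with the local theory, consider a coordinate that belongs to $j\ge1$ violated clauses at a truth assignment. Its sample curvature has mean $\lambda=j/n$ and variance $\lambda(1-\lambda)$. The one-dimensional divergence threshold of \cite{patel} is then
\[
\frac{2\lambda}{\lambda^2+\lambda(1-\lambda)/k}=\frac{2k}{1+j(k-1)/n}.
\]
The boundary in the first part of Theorem \ref{thm:sat} is exactly this threshold with $j=D$.

If $Dk/n\to0$ and $\log D=o(r)$ as $r\to\infty$, then this boundary and the lower end of the range in the second part both tend to $s=2$. For example, take $r=100$, $D=1000$ and $\alpha=1/12$, fix $C$, and let $n$ be large. On every such formula, batch sizes $k\ge C/1.99$ stay trapped with high probability, while batch sizes with $C/2.5\le k\le C/2.15$ find a global minimizer.

The range of problems solved with large steps is also asymptotically the best possible.

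\begin{corollary}[Optimality] \label{cor:hard}
With a sufficiently large constant step size, SGD-$1$ solves every instance of Problem \ref{prob:sat} with $eqD<1$ in $O(n\log n)$ expected iterations. For every $\epsilon>0$, there are $r$, $\alpha$ and $D$ with $eqD\le1+\epsilon$ for which deciding whether $\min F=0$ is NP-hard.
\end{corollary}

\begin{proof}
The first statement is part of Theorem \ref{thm:sat}. Let $l(r)$ be the largest integer such that every formula whose clauses each meet at most $l(r)$ other clauses is satisfiable. By \cite[Theorem 1.2]{gst}, $l(r)=(1/e+O(r^{-1/2}))2^r$. Satisfiability is NP-complete when each clause may meet $l(r)+2$ others, for $r\ge5$ \cite{gmsw}. Take $D=l(r)+3$ with $r$ large, and then take $\alpha$ small and rational.
\end{proof}

\section{Conclusion} \label{sec:conclusion}

We showed that the expansion which expels SGD from sharp minimizers can also bring it to a flat global minimizer in polynomial time. It suffices that each active step dilute the distribution of the iterates by more than a factor of $eD$. Curvature supplies this dilution at moderate step sizes, and volume determines it at large ones. For satisfiability losses, the resulting conditions asymptotically match the local divergence threshold at one end and NP-hardness at the other.

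Our results require sparse losses, a periodic domain, minimizers that are exactly flat, and exact arithmetic. They therefore do not cover dense neural networks. For $C^2$ losses, we obtained only approximate optimality. The main open question is whether the argument extends to flat minimizers with positive curvature, where expanding and contracting steps must be accounted for together.

\appendix
\section{Nearly Singular Hessians} \label{sec:appendix}

We prove Lemma \ref{lem:singular}. Write $H=\nabla^2\psi$ and assume $\sigma\ge1$. The constants implied by $\lesssim$ depend only on $\psi$, unless a subscript indicates otherwise. All points lie in a fixed compact set $\Omega$ containing a sufficiently large neighborhood of $[0,1]^r$.

\medskip\noindent\emph{Step 1: a volume bound.} We claim that, for bounded $t_1\ge\cdots\ge t_r>0$,
\begin{equation} \label{eq:weyl}
\vol\{x\in\Omega:\mu_j(x)\le t_j\text{ for all }j\}\lesssim\prod_{j=1}^rt_j^{\,r-j+1}.
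\end{equation}
By compactness, it suffices to work near a point $x_0$ where $H$ has corank $c\ge0$. There, the set is empty unless $t_1,\ldots,t_{r-c}\gtrsim1$. This settles the case $c=0$.

For $c\ge1$, split $H(x)$ into blocks along the range and kernel of $H(x_0)$, and let $S(x)$ be the $c\times c$ Schur complement. Its singular values are comparable to the last $c$ singular values of $H(x)$. The first transversality condition says that $S$ is a submersion at $x_0$. So, locally, it maps Lebesgue measure to a measure with bounded density.

By Weyl's integration formula, Lebesgue measure on symmetric matrices induces a density proportional to $\prod_{a<b}|\nu_a-\nu_b|$ on the eigenvalues. When $|\nu_1|\ge\cdots\ge|\nu_c|$, this is $\lesssim\prod_a|\nu_a|^{c-a}$. Integrating over $|\nu_a|\lesssim t_{r-c+a}$ gives (\ref{eq:weyl}).

\medskip\noindent\emph{Step 2: dyadic classes.} For each $x$, round $\mu_j(x)$ up to the least $t_j\in\{1/\sigma,2/\sigma,4/\sigma,\ldots\}$ with $t_j\ge\mu_j(x)$. Let $E_t\subset[0,1]^r$ be the class with a given $t=(t_1,\ldots,t_r)$. On $E_t$, we have $\Delta_\sigma(H)\gtrsim\prod_j\sigma t_j$.

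Take a maximal $t_r$-separated subset of $E_t$. The balls of radius $t_r/2$ around its points are disjoint. Since $H$ is Lipschitz, $\mu_j\lesssim t_j$ on these balls. By (\ref{eq:weyl}), their number is $\lesssim t_r^{-r}\prod_jt_j^{r-j+1}$. The concentric balls of radius $t_r$ cover $E_t$.

By Taylor's theorem, $x\mapsto x-s\nabla\psi(x)$ maps each covering ball into a box, aligned with the eigenvectors at its center, with sides $\lesssim t_r+\sigma t_jt_r+\sigma t_r^2\lesssim\sigma t_jt_r$. This box contains $\lesssim\prod_j(1+\sigma t_jt_r)$ points of $y+\Z^r$. By B\'ezout's theorem, each has at most $d^r$ preimages with nonzero Jacobian. Therefore,
\begin{equation} \label{eq:class}
\sum_{x\in X(s,y)\cap E_t}\frac1{\Delta_\sigma(H(x))}\lesssim\prod_{j=1}^rt_j^{\,r-j}\Big(t_j+\frac1{\sigma t_r}\Big)\lesssim\Big(t_r+\frac1{\sigma t_r}\Big)\prod_{j<r}t_j.
\end{equation}

Fix $R\ge1$, and let $\sigma>\max(R,1/\delta)$. Points with $\mu_r<\delta$ have $t_r\le2\delta$. Summing the geometric series in (\ref{eq:class}), those among them with $\sigma t_r>R$ or $t_{r-1}\le1/R$ contribute $\lesssim\delta+1/R$. The remaining points satisfy
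\begin{equation} \label{eq:fold}
\mu_r(x)\le R/\sigma,\qquad\mu_{r-1}(x)\ge1/(2R),
\end{equation}
and hence $\Delta_\sigma(H(x))\ge(\sigma/(2R))^{r-1}$. Since $R$ is arbitrary, it suffices to show that, for fixed $R$, only $o(\sigma^{r-1})$ points of $X(s,y)$ satisfy (\ref{eq:fold}), uniformly in $s$ and $y$.

\medskip\noindent\emph{Step 3: points of corank nearly one.} By transversality, the points where $H$ has corank one form a smooth hypersurface, on which $\nabla\det H\ne0$. Let $\Sigma$ be its compact subset $\{x\in\Omega:\mu_r(x)=0,\ \mu_{r-1}(x)\ge1/(4R)\}$. For $x\in\Sigma$, let $v(x)$ be a unit vector in the kernel of $H(x)$.

A point satisfying (\ref{eq:fold}) has $|\det H(x)|\lesssim R/\sigma$. By compactness and the implicit function theorem, for large $\sigma$ it is within $O_R(1/\sigma)$ of a point $\hat x\in\Sigma$.

For $L\ge1$ and $\kappa>0$, put
\[
\Sigma_{L,\kappa}=\{x\in\Sigma:|\ell'v(x)|\le\kappa\text{ for some }\ell\in\Z^r\text{ with }0<\|\ell\|_2\le L\}.
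\]
These sets are compact. By the second transversality condition, $\Sigma_{L,0}$ lies in finitely many manifolds of dimension $r-2$. Hence the area of $\Sigma_{L,\kappa}$ tends to zero with $\kappa$.

Among the points of $X(s,y)$ satisfying (\ref{eq:fold}), keep one for each value of the integer vector $\ell(x)=x-s\nabla\psi(x)-y$. This loses at most a factor of $d^r$. For distinct kept points,
\[
1\le\|\ell(x_1)-\ell(x_2)\|_2\le c_\psi\sigma\|x_1-x_2\|_2,
\]
so the kept points are $1/(c_\psi\sigma)$-separated. The $\eta$-neighborhood of a compact subset of a smooth hypersurface has volume $2\eta(\text{area}+o(1))$ as $\eta\to0$. By packing balls, the number of kept points with $\hat x\in\Sigma_{L,\kappa}$ is
\[
\lesssim_R\sigma^{r-1}\big(\operatorname{area}(\Sigma_{L,\kappa})+o(1)\big).
\]

For large $\sigma$, the other kept points are $L/(c_\psi\sigma)$-separated. Indeed, suppose that two of them, $x_1$ and $x_2$, are closer than this. Then $\ell=\ell(x_1)-\ell(x_2)$ satisfies $0<\|\ell\|_2\le L$. Put $v=v(\hat x_1)$. On the segment from $x_1$ to $x_2$, we have $\|Hv\|_2=O_{R,L}(1/\sigma)$. Thus
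\[
v'\ell=v'(x_1-x_2)-s\,v'\big(\nabla\psi(x_1)-\nabla\psi(x_2)\big)=O_{R,L}(1/\sigma),
\]
which contradicts $|v'\ell|>\kappa$. Packing balls of radius $L/(2c_\psi\sigma)$ in an $O_R(L/\sigma)$-neighborhood of $\Sigma$ shows that there are $\lesssim_R(\sigma/L)^{r-1}$ of these points.

Divide both counts by $\sigma^{r-1}$, and let $\sigma\to\infty$, then $\kappa\to0$, and then $L\to\infty$. Since $r\ge2$, the limit is zero. This proves Lemma \ref{lem:singular}. \qed

\end{document}
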